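# On optimal selection of approximate solutions of variational inequalities in $L_p$ spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** The solutions of an inverse strongly accretive variational inequality are, under the usual assumptions, the fixed points of a nonexpansive mapping $T$. We determine which criteria for choosing among fixed points can be met, up to arbitrarily small errors, with finitely many evaluations of $T$. The space is $L_p(\mu;X)$, where $1<p<\infty$, $\mu$ is a probability measure and $X$ is separable, uniformly convex and smooth. A criterion is any closed condition comparing the distribution of the computed point with that of a solution, the latter distribution lying in a prescribed compact set. It can be met with a dimension-free number of evaluations if and only if it allows a solution to be replaced by its conditional $p$-barycenters. For $X=\mathbb R$, one computation attains the best approximation factor for all rearrangement invariant norms at once, relative to solutions with a given bound in $L_q$, $q>p$. For the $L_r$ norm or quasi-norm this factor is explicit, and it is finite exactly when $r\ge p-1$.

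**AMS subject classifications:** 47J25, 47H09, 49J40, 46E30

**Key words:** variational inequality, nonexpansive mapping, minimum norm solution, barycenter, oracle complexity, strong convergence

## 1. Introduction

Suppose that $E$ is a uniformly convex and 2-uniformly smooth Banach space with duality mapping $J$, and that $Q$ is a sunny nonexpansive retraction of $E$ onto a closed convex set $C$. Given an inverse strongly accretive operator $A:C\to E$, one seeks $x^*\in C$ with
$$\langle Ax^*,J(x-x^*)\rangle\ge0,\quad\forall x\in C.\tag{1}$$
By results of Aoyama, Iiduka and Takahashi [3], the mapping $T=Q(I-\tau A)Q$ is nonexpansive on $E$ for small $\tau>0$, and its fixed points are the solutions of (1).

When there are many solutions, one wants the best one according to some criterion. In a Hilbert space, Halpern's iteration [11] selects the solution of minimum norm, and Yamada's method [21] treats other convex costs. Yao, Noor, Noor and Liou [22] gave an anchored scheme for (1). Like the resolvent path of Reich [17], it converges to the sunny nonexpansive retraction of the anchor onto the solution set. For the anchor $0$, they identified the limit with the minimum norm solution.

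This identification can fail. Take $E=C=\ell_4^2$ and $Ax=(x_1+2x_2-17)(1,8)$. The identity
$$(v_1+2v_2)(v_1^3+8v_2^3)=(v_1+2v_2)^2(v_1^2-2v_1v_2+4v_2^2)$$
shows that $A$ is inverse strongly accretive. Started and anchored at $0$, the scheme produces only multiples of the solution $(1,8)$. But $(5,6)$ is a solution of smaller norm.

Matsushita and Takahashi [13] do reach the nearest fixed point. Their steps use convex hulls of entire sets of approximate fixed points, and so require infinitely many values of $T$. Recent complexity results, such as [6] and [12], concern finding some approximate fixed point and do not select one.

We therefore ask what can be selected with finitely many evaluations. We answer this in $L_p$ spaces for criteria that depend on the distribution of values, convex or not. Such criteria include $L_r$, Orlicz and Lorentz norms and sparsity penalties.

- If a solution has distribution close to a finitely supported $\lambda$, Algorithm 1 finds an approximate solution distributed as a conditional $p$-barycenter of $\lambda$ (Theorem 1).
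- No algorithm can guarantee more on $L_p([0,1];X)$, even with randomization. On $d$ points, a deterministic algorithm needs at least a constant times $d$ evaluations to do so (Theorems 2 and 3).
- This gives the best approximation factor for every rearrangement invariant norm, relative to solutions with a given $L_q$ bound, $q>p$ (Theorem 4).
- For scalar convex or power integrands with a finite factor, that factor is attained by a simple iteration with a nonlinear anchor (Theorem 5). For the cost $\int|x|^r$, the anchor has exponent $r-p+1$, whereas the gradient has exponent $r-1$.

We measure the accuracy of a solution by its residual and count only evaluations of $T$. The lower bounds treat $T$, including the retraction $Q$, as a black box.

Several ideas are borrowed. Barycenters are related to the minimal points of Beauzamy and Maurey [4], and conditional barycenters are the predictions of Andô and Amemiya [2]. For $p=2$ and Euclidean $X$, the problem in Lemma 5 is the projection in convex order studied in [1, 9]. The lower bounds combine resisting oracles [15] with Opial's oscillating functions [16]. Lemma 6 parallels Móri's reduction to two-point laws [14] and Roughgarden's smoothness arguments [18]. A link between barycentric Jensen inequalities and evolution variational inequalities appears in [10].

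## 2. Preliminaries

From now on $1<p<\infty$, $(\Omega,\mu)$ is a probability space, $X$ is a real separable, uniformly convex and smooth Banach space, and $E=L_p(\mu;X)$. The mapping $T:E\to E$ is nonexpansive with fixed point set $F(T)\neq\emptyset$, and $\bar T=(I+T)/2$. We call $x$ an *$\varepsilon$-solution* if $\|x-Tx\|\le\varepsilon$.

Let $j:X\to X^*$ be the gradient of $\|\cdot\|^p/p$. It is a bijection with a continuous inverse. For $X=\mathbb R$, $j(t)=|t|^{p-1}\operatorname{sgn}t$.

Let $\mathcal P$ be the space of probability measures on $X$ with finite $p$th moment, with the $p$-Wasserstein metric $W$. Finitely supported measures are dense in it. We write $\mathcal L(x)$ for the distribution of $x\in E$. Note that $W(\mathcal L(x),\mathcal L(y))\le\|x-y\|$.

An *algorithm* evaluates $T$ at successive points, each chosen in an arbitrary way from the previous answers. For every $T$ it must stop after finitely many evaluations. Its output is taken from the evaluated points, which costs at most one additional evaluation per output. A randomized algorithm depends measurably on a random seed and stops almost surely.

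**Lemma 1** (see [7]). *There is a function $\chi$, depending only on $p$ and $X$, with $0<\chi(t)\le t/2$ for $0<t\le 2$, such that $\|(a+b)/2\|\le1-\chi(t)$ whenever $a,b\in E$, $\|a\|,\|b\|\le1$ and $\|a-b\|\ge t$.*

For $X=\mathbb R$, the classical estimates allow us to take for $\chi(t)$ a constant multiple of $t^{\max\{2,p\}}$. Given $0<\varepsilon\le M$, we always put
$$\eta=\chi(\varepsilon/2M).$$

**Lemma 2.** *If $y\in F(T)$, $\|x-y\|\le2M$ and $\|x-Tx\|>\varepsilon$, then $\|\bar Tx-y\|\le\|x-y\|-2M\eta$.*

**Proof.** Put $r=\|x-y\|$ and write $\bar Tx-y=se$ with $s\ge0$, $\|e\|=1$. Add $(2M-r)e$ to both $x-y$ and $Tx-y$. The resulting vectors have norm at most $2M$ and are more than $\varepsilon$ apart. Lemma 1 gives $s+2M-r\le2M(1-\eta)$. □

The *barycenter* $b(\nu)$ of a probability measure $\nu=\sum_{i=1}^ka_i\delta_{v_i}$ on $X$ is the minimizer of $x\mapsto\sum_i a_i\|x-v_i\|^p$. When the $v_i$ are fixed we also write $b(a)$, where $a$ lies in the simplex $\Delta_k$ of probability vectors.

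**Lemma 3.** *The barycenter exists, is unique, depends continuously on $a\in\Delta_k$, and is characterized by*
$$\sum_i a_i\,j(v_i-b(a))=0.\tag{2}$$

**Proof.** The function to be minimized is coercive and uniformly convex on bounded sets. Hence every minimizing sequence converges to its unique minimizer, and (2) is the first order condition. If $a^n\to a$, then $\{b(a^n)\}$ is bounded and is therefore a minimizing sequence for $a$. □

We call $(\alpha,\lambda)$ a *barycentric pair* if
$$\alpha=\sum_{c=1}^ma_c\,\delta_{b(\nu_c)},\qquad\lambda=\sum_{c=1}^ma_c\,\nu_c,\tag{3}$$
where $a_c>0$, $\sum a_c=1$, and the $\nu_c$ are finitely supported probability measures. Thus $\alpha$ is the distribution obtained from a simple function with distribution $\lambda$ by replacing it, on each cell of a finite partition, by its best constant approximation in $L_p$.

For finitely supported $\lambda$, let $B(\lambda)$ be the closure in $\mathcal P$ of the set of all such $\alpha$.

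**Lemma 4** (see [20]). *Suppose that $a_n\ge0$ and $a_{n+1}\le(1-\gamma_n)a_n+o(\gamma_n)$, where $\gamma_n\in(0,1)$ and $\sum\gamma_n=\infty$. Then $a_n\to0$.*

## 3. Main results

We first construct a step that forces the distribution of a point into $B(\lambda)$ without increasing its distance to any function with distribution $\lambda$.

Fix $\lambda=\sum_{i=1}^k\lambda_i\delta_{v_i}$. Let $\Pi$ be the set of measurable $\pi:\Omega\to\Delta_k$ with $\int\pi_i\,d\mu=\lambda_i$ for all $i$. For $z\in E$ define
$$H(x,\pi)=\int\sum_i\pi_i(\omega)\big(\|x(\omega)-v_i\|^p-\|z(\omega)-v_i\|^p\big)\,d\mu,\qquad V(\pi)=H(b\circ\pi,\pi).$$

**Lemma 5.** *The function $V$ attains its maximum on $\Pi$. Choose a maximizer $\pi$ and set $R_\lambda z=b\circ\pi$. Then $\mathcal L(R_\lambda z)\in B(\lambda)$ and*
$$\|R_\lambda z-y\|\le\|z-y\|+2W(\mathcal L(y),\lambda),\quad\forall y\in E.\tag{4}$$

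**Proof.** By the definition of the barycenter, $V(\pi)=\min_{x\in E}H(x,\pi)$. So $V$ is concave, and $V\le0$ because $H(z,\pi)=0$. The set $\Pi$ is nonempty, bounded, closed and convex in $L_2(\mu;\mathbb R^k)$. On it, $V$ is continuous by dominated convergence, hence weakly upper semicontinuous. Therefore a maximizer $\pi$ exists. Put $x=b\circ\pi$.

Partition $\Delta_k$ into finitely many Borel sets of small diameter, and replace $\pi$ on the preimage of each set by its average there. This gives a simple $\tilde\pi\in\Pi$ uniformly close to $\pi$, and $(\mathcal L(b\circ\tilde\pi),\lambda)$ is a barycentric pair. Since $b$ is uniformly continuous on $\Delta_k$, we get $\mathcal L(x)\in B(\lambda)$.

Next take $\sigma\in\Pi$. For $0<t<1$, set $\pi^t=(1-t)\pi+t\sigma$ and $x^t=b\circ\pi^t$. Then
$$V(\pi)\ge V(\pi^t)=(1-t)H(x^t,\pi)+tH(x^t,\sigma)\ge(1-t)V(\pi)+tH(x^t,\sigma).$$
Thus $H(x^t,\sigma)\le V(\pi)\le0$. Letting $t\to0$ gives
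$$H(x,\sigma)\le0,\quad\forall\sigma\in\Pi.\tag{5}$$

Finally, let $y\in E$ and $w=W(\mathcal L(y),\lambda)$. An optimal coupling splits $\mathcal L(y)$ into measures $\gamma_i$ of mass $\lambda_i$, where $\gamma_i$ is transported to $v_i$. The functions $\sigma_i=\frac{d\gamma_i}{d\mathcal L(y)}\circ y$ define an element of $\Pi$.

Give $\Omega\times\{1,\dots,k\}$ the measure $\sigma_i(\omega)\,d\mu(\omega)$, denote its $L_p$ norm by $\|\cdot\|_\sigma$, and let $v(\omega,i)=v_i$. Then $\|y-v\|_\sigma=w$, and (5) says that $\|x-v\|_\sigma\le\|z-v\|_\sigma$. Hence
$$\|x-y\|\le\|x-v\|_\sigma+w\le\|z-v\|_\sigma+w\le\|z-y\|+2w.\qquad□$$

The step $R_\lambda$ does not involve $T$. When $\Omega$ has $d$ points, it is a concave maximization over a transportation polytope with $dk$ variables.

**Algorithm 1.** *For a finitely supported $\lambda\in\mathcal P$, let $x_0=R_\lambda0$ and*
$$x_{n+1}=R_\lambda\Big(\frac{x_n+Tx_n}{2}\Big),\quad n\ge0.\tag{6}$$

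**Theorem 1.** *Every iterate of (6) has its distribution in $B(\lambda)$. Let $0<\varepsilon\le M$, and suppose that some $y\in F(T)$ satisfies $\|y\|\le M$ and $W(\mathcal L(y),\lambda)\le M\eta/2$. Then $x_n$ is an $\varepsilon$-solution for some $n\le\lceil2/\eta\rceil$.*

*For $X=\mathbb R$, this bound is $O_p((M/\varepsilon)^{\max\{2,p\}})$.*

**Proof.** The first assertion is part of Lemma 5. Put $r_n=\|x_n-y\|$. By (4), $r_0\le M+M\eta\le2M$. If $r_n\le2M$ and $x_n$ is not an $\varepsilon$-solution, then Lemma 2 and (4) give
$$r_{n+1}\le r_n-2M\eta+M\eta=r_n-M\eta.$$
Let $N=\lceil2/\eta\rceil$. If none of $x_0,\dots,x_{N-1}$ is an $\varepsilon$-solution, then $r_N\le0$, and so $x_N=y$. □

We now show that every barycentric pair can be forced on any algorithm.

**Theorem 2.** *Let $(\alpha,\lambda)$ be a barycentric pair as in (3), and let $v_1,\dots,v_k$ be the atoms of $\lambda$.*

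*(i) Let $E=L_p([0,1];X)$ and $\theta>0$. For every randomized algorithm there is a nonexpansive $T$ with a fixed point of distribution $\lambda$ such that, with probability at least $1-\theta$, all evaluated points $x$ satisfy*
$$W(\mathcal L(x),\alpha)\le\|x-Tx\|.$$

*(ii) There is a compact set $K\subset X$, containing the $v_i$ and depending only on (3), with the following property. Let $\mu$ be uniform on $d$ points, and put*
$$\zeta=\operatorname{diam}(K)\Big(\frac{N+k+m}{d}\Big)^{1/p}.$$
*For every deterministic algorithm making at most $N$ evaluations, there is an affine sunny nonexpansive retraction $T$ with a $K$-valued fixed point $y$ such that $W(\mathcal L(y),\lambda)\le\zeta$ and all evaluated points $x$ satisfy*
$$W(\mathcal L(x),\alpha)\le\|x-Tx\|+\zeta.$$

**Proof.** Write $b_c=b(\nu_c)$.

(i) Divide $[0,1]$ into intervals $I_c$ of length $a_c$. Let $u=b_c$ on $I_c$, and let $T_0$ be the constant mapping with value $u$. Cut each $I_c$ into $n$ equal intervals, and choose a step function $y_n$ whose normalized distribution on each of them is $\nu_c$.

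Then $\mathcal L(u)=\alpha$, $\mathcal L(y_n)=\lambda$, and $r=\|y_n-u\|$ does not depend on $n$. If $r=0$, take $T=T_0$. Otherwise define
$$T_nw=u+\Big(1-\frac{\|w-y_n\|}{r}\Big)_+(y_n-u).$$
This mapping is nonexpansive, it fixes $y_n$, and $T_nw=u$ whenever $\|w-y_n\|\ge r$.

For every $w\in E$ we have
$$\lim_{n\to\infty}\|w-y_n\|=\Big(\sum_c\int_{I_c}\int\|w(t)-v\|^p\,d\nu_c(v)\,dt\Big)^{1/p}.$$
For continuous $w$ this follows from uniform continuity. It extends by density, because all the expressions are 1-Lipschitz in $w$. By uniqueness of barycenters, the limit exceeds $r$ unless $w=u$. Also $T_nu=u$. Consequently, for each $w\in E$, we have $T_nw=T_0w$ for all large $n$.

Run the algorithm on $T_0$. Almost surely it evaluates finitely many points, so the probability that $T_n$ agrees with $T_0$ at all of them tends to $1$. On this event the run on $T_n$ with the same seed is identical, and each evaluated $x$ satisfies
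$$W(\mathcal L(x),\alpha)\le\|x-u\|=\|x-T_nx\|.$$
Take $T=T_n$ with $n$ large.

(ii) The set
$$K=\bigcup_c\Big(b_c+j^{-1}\big(\operatorname{conv}\{j(v_i-b_c):1\le i\le k\}\big)\Big)$$
is compact. It contains every $v_i$ and, by (2), every $b_c$.

Divide $\Omega$ into sets $I_c$ with $|\mu(I_c)-a_c|\le1/d$. Let $u=b_c$ on $I_c$, so that $W(\mathcal L(u),\alpha)\le\zeta$. Let $Z$ be the set of points evaluated in the run on $T_0\equiv u$. Consider the polytope of all $\pi:\Omega\to\Delta_k$ satisfying
$$\int\pi_i\,d\mu=\sum_c\mu(I_c)\,\nu_c(\{v_i\}),\quad1\le i\le k,\tag{7}$$
$$\int\Big\langle w-u,\sum_i\pi_i\,j(v_i-u)\Big\rangle\,d\mu=0,\quad w\in Z.\tag{8}$$
By (2), it contains the function equal to $\nu_c$ on $I_c$. Let $\pi$ be a vertex. There are at most $d+k+N$ equality constraints, so $\pi$ has at most that many nonzero entries. Hence $\pi(\omega)$ is a vertex of $\Delta_k$ for all but at most $k+N$ points $\omega$.

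Define $h=j^{-1}\big(\sum_i\pi_i\,j(v_i-u)\big)$ pointwise, and put $y=u+h$. Then $y$ is $K$-valued, and $y(\omega)=v_i$ whenever $\pi_i(\omega)=1$. By (7), $\mathcal L(y)$ can be turned into $\lambda$ by moving mass at most $(k+N+m)/d$ within $K$. Thus $W(\mathcal L(y),\lambda)\le\zeta$.

If $h=0$, take $T=T_0$. Otherwise take
$$Tw=u+\frac{h}{\|h\|^p}\int\langle w-u,j(h)\rangle\,d\mu.$$
By Hölder's inequality, this is a nonexpansive affine projection onto $u+\mathbb Rh$. It is therefore sunny, and it fixes $y$. By (8), it equals $u$ on $Z$. So the run on $T$ is the same as the run on $T_0$, and the last estimate follows from $\|x-u\|=\|x-Tx\|$ for $x\in Z$. □

**Remark 1.** In (ii), $T$ is the mapping attached to problem (1) with $A=0$ and with $C$ a point or a line. In (i), $F(T)$ is the solution set of (1) for $C=E$ and the Lipschitz accretive operator $A=I-T$.

To combine the two theorems, call a nonempty closed set $\mathcal R\subset\mathcal P\times\mathcal P$ a *criterion*. The relation $(\mathcal L(x),\mathcal L(y))\in\mathcal R$ means that $x$ is acceptable in comparison with $y$. We use the maximum metric on the product.

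Let $\mathcal K\subset\mathcal P$ be compact and $\varepsilon>0$. An algorithm *meets* $(\mathcal R,\mathcal K,\varepsilon)$ if, for every $T$ and every $y\in F(T)$ with $\mathcal L(y)\in\mathcal K$, it evaluates an $\varepsilon$-solution $x$ such that
$$\operatorname{dist}\big((\mathcal L(x),\mathcal L(y)),\mathcal R\big)\le\varepsilon.$$
A randomized algorithm must do so with probability at least $1/2$ for each $T$ and $y$.

**Theorem 3.** *For a criterion $\mathcal R$, the following are equivalent. Statements (b)–(d) are required for every compact $\mathcal K\subset\mathcal P$ and every $\varepsilon>0$.*

*(a) $\mathcal R$ contains every barycentric pair.*

*(b) There is $N=N(p,X,\mathcal K,\varepsilon)$ such that, over every probability space, a deterministic algorithm meets $(\mathcal R,\mathcal K,\varepsilon)$ with at most $N$ evaluations.*

*(c) Some randomized algorithm on $L_p([0,1];X)$ meets $(\mathcal R,\mathcal K,\varepsilon)$.*

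*(d) For the uniform measure on $d$ points, deterministic algorithms meet $(\mathcal R,\mathcal K,\varepsilon)$ with $o(d)$ evaluations as $d\to\infty$.*

*The algorithm in (b) can be chosen independently of $\mathcal R$.*

**Proof.** Assume (a). Choose $M\ge\varepsilon$ so that $\|y\|\le M$ whenever $\mathcal L(y)\in\mathcal K$. Cover $\mathcal K$ by finitely many balls of radius $M\eta/2\le\varepsilon$ with finitely supported centers. For each center $\lambda$, run Algorithm 1 and evaluate the iterates with $n\le\lceil2/\eta\rceil$. Since $\mathcal R$ is closed, it contains $B(\lambda)\times\{\lambda\}$. So Theorem 1 gives (b).

Clearly (b) implies (c) and (d).

If (a) fails, some barycentric pair $(\alpha,\lambda)$ lies at a distance $4\varepsilon>0$ from $\mathcal R$. Let $\mathcal K$ consist of all probability measures on the compact set $K$ of Theorem 2. Apply part (i) with $\theta=1/4$, or part (ii) with $d$ so large that $\zeta\le\varepsilon$. For every evaluated $\varepsilon$-solution $x$, the pair $(\mathcal L(x),\mathcal L(y))$ is then within $2\varepsilon$ of $(\alpha,\lambda)$, and so at least $2\varepsilon$ from $\mathcal R$. In case (i) this happens with probability at least $3/4$. Thus (c) and (d) fail. □

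## 4. Applications

In this section $X=\mathbb R$. A *cost* is a lower semicontinuous function $f:\mathcal P\to[0,\infty]$ that is finite on finitely supported measures. We write $f(x)$ for $f(\mathcal L(x))$.

The cost is *monotone* if $f(x)\le f(y)$ whenever $|x|$ is stochastically dominated by $|y|$. Rearrangement invariant norms on $[0,1]$, which are assumed as in [5] to have the Fatou property, are monotone costs. So are the $L_r$ quasi-norms. Define
$$\rho_p(f)=\inf\{\rho\ge1:\ f(\alpha)\le\rho f(\lambda)\text{ for all barycentric pairs }(\alpha,\lambda)\}\in[1,\infty].$$

**Theorem 4.** *Let $p<q<\infty$.*

*(i) Given $0<\varepsilon\le M$, there is a deterministic algorithm, using a number of evaluations bounded in terms of $p$, $q$ and $M/\varepsilon$ only, with the following property. For each $y\in F(T)$ with $\|y\|_q\le M$, it evaluates an $\varepsilon$-solution $x$ such that*
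$$f(x)\le\rho_p(f)\,f(y)$$
*for all monotone costs $f$ with $\rho_p(f)<\infty$ simultaneously.*

*(ii) Let $f$ be any cost and $1\le\rho<\rho_p(f)$. There are $M\ge\varepsilon>0$ for which no algorithm on $L_p[0,1]$ finds, with probability at least $1/2$ for every $T$ and every $y\in F(T)$ with $\|y\|_q\le M$, an $\varepsilon$-solution $x$ with $f(x)\le\rho f(y)+\varepsilon$.*

**Proof.** (i) Truncate $y$ at $\pm L$ and round its values toward zero to multiples of $s$. In the resulting distribution, round the mass of each nonzero atom down to a multiple of $1/l$, and move the excess to $0$. The measure $\lambda$ so obtained satisfies $f(\lambda)\le f(y)$ for all monotone $f$, and
$$W(\mathcal L(y),\lambda)\le(M^qL^{p-q})^{1/p}+s+L\Big(\frac{2L}{sl}\Big)^{1/p}.$$
Choose $L/M$, $s/M$ and the integer $l$, depending only on $p$, $q$ and $M/\varepsilon$, so that each term is at most $M\eta/6$. There are at most $(l+1)^{2L/s}$ possible measures $\lambda$. Run Algorithm 1 for each of them, up to $n=\lceil2/\eta\rceil$.

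For the $\lambda$ belonging to $y$, Theorem 1 gives an $\varepsilon$-solution $x$ with $\mathcal L(x)\in B(\lambda)$. Lower semicontinuity yields $f(x)\le\rho_p(f)f(\lambda)\le\rho_p(f)f(y)$.

(ii) Choose a barycentric pair with $f(\alpha)>\rho f(\lambda)$. For small $\varepsilon$, we have $f>\rho f(\lambda)+\varepsilon$ on the closed $\varepsilon$-ball around $\alpha$. Let $M\ge\varepsilon$ bound the atoms of $\lambda$, and apply Theorem 2(i) with $\theta=1/4$. □

Thus the cost may be chosen after the computation: one returns the evaluated $\varepsilon$-solution of least cost. The bound obtained in (i) is exponential in a power of $M/\varepsilon$. For a single integral cost we can do much better.

Let $g:\mathbb R\to[0,\infty)$ be continuous with $g(0)=0$, and let $\Phi(x)=\int g(x)\,d\mu$. This is a cost.

**Lemma 6.** *For $1\le\rho<\infty$, the following are equivalent:*

*(a) $\rho_p(\Phi)\le\rho$;*

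*(b) $g(b(\nu))\le\rho\int g\,d\nu$ for every two-point probability measure $\nu$;*

*(c) there is $D:\mathbb R\to\mathbb R$ with $D(0)=0$ and*
$$g(x)+D(x)\,j(y-x)\le\rho g(y),\quad\forall x,y\in\mathbb R.\tag{9}$$

*Suppose these hold. If $g$ is convex, then $D$ can be chosen nondecreasing. If $g(x)=|x|^r$, one can take $D(x)=c|x|^{r-p+1}\operatorname{sgn}x$ for $x\neq0$, with some $c\ge1$.*

**Proof.** Clearly (a) implies (b). Integrating (9) against $\nu$ with $x=b(\nu)$, and using (2), shows that (c) implies (a).

Assume (b). The measure with atoms $x-s$ and $x+t$, and weights proportional to $t^{p-1}$ and $s^{p-1}$, has barycenter $x$. Therefore
$$D_-(x):=\sup_{s>0}\frac{g(x)-\rho g(x-s)}{s^{p-1}}\ \le\ \inf_{t>0}\frac{\rho g(x+t)-g(x)}{t^{p-1}}=:D_+(x).$$
Both numbers are finite, and any value between them satisfies (9). Take $D=D_+$ on $(0,\infty)$, $D=D_-$ on $(-\infty,0)$, and $D(0)=0$.

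If $g$ is convex, then for each $t>0$ the expression
$$\rho g(x+t)-g(x)=(\rho-1)g(x+t)+\big(g(x+t)-g(x)\big)$$
is nonnegative and nondecreasing in $x>0$. The same then holds for $D_+$, and reflection treats $x<0$. For $g=|\cdot|^r$, homogeneity gives the formula with $c=D_+(1)\ge D_-(1)\ge1$. □

**Corollary 1.** *Let $0<r<\infty$. If $r>1$, then*
$$\rho_p(\|\cdot\|_r)^r=\sup_{0<\theta<1}\big(\theta^{p-1}+(1-\theta)^{p-1}\big)\Big(\theta^{\frac{r-p+1}{r-1}}+(1-\theta)^{\frac{r-p+1}{r-1}}\Big)^{r-1}.$$
*If $r\le1$, then*
$$\rho_p(\|\cdot\|_r)^r=\sup_{0<\theta<1}\big(\theta^{p-1}+(1-\theta)^{p-1}\big)\,\theta^{r-p+1}.$$
*This quantity is finite exactly when $r\ge p-1$, and it equals $2^{|p-2|}$ for $r=p-1$.*

*Moreover, if $1<p\le2$, every rearrangement invariant norm $f$ satisfies $\rho_p(f)\le\rho_p(\|\cdot\|_1)\le3-p$.*

**Proof.** By (2), the measure $a\delta_s+(1-a)\delta_t$ has barycenter $\theta s+(1-\theta)t$, where
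$$a=\frac{\theta^{p-1}}{\theta^{p-1}+(1-\theta)^{p-1}}.$$
By Lemma 6, we must maximize $|\theta s+(1-\theta)t|^r/\big(a|s|^r+(1-a)|t|^r\big)$. For $r>1$, Hölder's inequality and its equality case give the first formula. For $r\le1$, subadditivity of $|\cdot|^r$ shows that the maximum occurs when $s$ or $t$ vanishes, which gives the second. The range of finiteness and the value at $r=p-1$ follow by inspection.

For $p\le2$, the weighted arithmetic-geometric mean inequality gives
$$\rho_p(\|\cdot\|_1)=\sup_\theta\big(\theta+\theta^{2-p}(1-\theta)^{p-1}\big)\le3-p.$$
Finally, $|b(\nu)|\le\rho_p(\|\cdot\|_1)\int|v|\,d\nu$, and averaging over the cells of a partition is a contraction for every rearrangement invariant norm [5, Chapter 2, Theorem 4.8]. This proves the bound for $f$. □

For example, for the $L_1$ cost the best factor is $(1+\sqrt2)/2$ in $L_{3/2}[0,1]$ and $1$ in $L_2[0,1]$, while no finite factor is possible in $L_p[0,1]$ with $p>2$. For $p<2$, even the nonconvex costs with $p-1\le r<1$ have finite factors. When $r=p$, the factor is the constant computed by Franchetti [8]; see also [19].

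We now turn (9) into an iteration. Assume that $\rho=\rho_p(\Phi)<\infty$, and that $g$ is convex or $g=|\cdot|^r$ with $r\ge p-1$. Then the function $D$ of Lemma 6 is nondecreasing. Put $\bar D(x)=[D(x-),D(x+)]$. By continuity of $g$, (9) remains true with any element of $\bar D(x)$ in place of $D(x)$.

For $\kappa\ge0$ and $\beta>0$, let $S_\beta(z)$ be the unique real number $x$ such that
$$z\in x+\beta\big(\bar D(x)+\kappa x\big).$$
The function $S_\beta$ is nondecreasing, is $(1+\kappa\beta)^{-1}$-Lipschitz, and vanishes at $0$. It acts pointwise on $E$.

**Algorithm 2.** *Let $x_0=0$ and*
$$x_{n+1}=S_{\beta_n}\Big(\frac{x_n+Tx_n}{2}\Big),\quad n\ge0.\tag{10}$$

For $g=|\cdot|^p$, the function $S_\beta$ is linear, and (10) is a scheme of Halpern type with anchor $0$.

**Theorem 5.** *Let $g$ and $\rho$ be as just described.*

*(i) Let $0<\varepsilon\le M$ and $B>0$. Put $\gamma=2M\eta(\varepsilon/2)^{p-1}$, and take $\kappa=0$ and $\beta_n=\beta=\gamma/(p(B+\varepsilon))$. For each $y\in F(T)$ with $\|y\|\le M$ and $\rho\Phi(y)\le B$, there is $n\le M^p(B+\varepsilon)/(\gamma\varepsilon)$ such that*
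$$\|x_n-Tx_n\|\le\varepsilon,\qquad\Phi(x_n)\le\rho\Phi(y)+\varepsilon.$$

*(ii) Let $\kappa>0$ and $\beta_n=(n+1)^{-1/2}$, and suppose that $\Phi$ is finite at some point of $F(T)$. Then $\{x_n\}$ converges strongly to a point $x^*\in F(T)$, and*
$$\Phi(x^*)\le\rho\Phi(y)+\kappa\|y\|^p,\quad\forall y\in F(T).$$

**Proof.** (i) For $x=S_\beta z$, convexity gives $|z-y|^p\ge|x-y|^p+p(z-x)j(x-y)$ pointwise. Since $(z-x)/\beta\in\bar D(x)$, (9) yields
$$\|x-y\|^p\le\|z-y\|^p+p\beta\big(\rho\Phi(y)-\Phi(x)\big).\tag{11}$$
Put $z_{-1}=0$, $z_n=\bar Tx_n$ and $a_n=\|z_n-y\|^p$, so that $x_n=S_\beta z_{n-1}$ and $a_{-1}\le M^p$.

Suppose that $a_{n-1}\le M^p$. Then (11) gives $\|x_n-y\|^p\le M^p+\gamma\le(2M)^p$. If $\Phi(x_n)>\rho\Phi(y)+\varepsilon$, then (11) gives $a_n\le a_{n-1}-p\beta\varepsilon$. If $\|x_n-Tx_n\|>\varepsilon$, then $\|x_n-y\|>\varepsilon/2$, and Lemma 2 and (11) give
$$a_n\le\|x_n-y\|^p-\gamma\le a_{n-1}+p\beta B-\gamma=a_{n-1}-p\beta\varepsilon.$$
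Since $a_n\ge0$, at most $M^p/(p\beta\varepsilon)$ initial indices can violate the conclusion.

(ii) Let $z_\beta$ be the fixed point of the contraction $S_\beta\bar T$. Then
$$\bar Tz_\beta-z_\beta=\beta(d_\beta+\kappa z_\beta),$$
where $d_\beta\in E$ and $d_\beta\in\bar D(z_\beta)$ almost everywhere. Nonexpansiveness of $\bar T$ implies
$$\int(d_\beta+\kappa z_\beta)\,j(z_\beta-y)\,d\mu\le0,\quad\forall y\in F(T).\tag{12}$$
Combining (12), (9) and Hölder's inequality, we get
$$\Phi(z_\beta)+\kappa\|z_\beta-y\|^{p-1}\big(\|z_\beta-y\|-\|y\|\big)\le\rho\Phi(y).$$
Hence $\{z_\beta\}$ is bounded, and
$$\Phi(z_\beta)\le\rho\Phi(y)+\kappa\|y\|^p,\quad\forall y\in F(T).\tag{13}$$

Both $S_\beta$ and $I-S_\beta$ are nondecreasing, and $|s+t|^p\ge|s|^p+|t|^p$ when $st\ge0$. Comparing their values at $\bar Tz_\beta$ and at $y\in F(T)$ therefore gives
$$\|(\bar Tz_\beta-z_\beta)-(y-S_\beta y)\|^p\le\|z_\beta-y\|^p-\|z_\beta-S_\beta y\|^p.$$
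As $\beta\to0$, we have $S_\beta y\to y$ by dominated convergence. Thus
$$\|\bar Tz_\beta-z_\beta\|\to0.\tag{14}$$

Next we show that $z_\beta$ converges as $\beta\to0$. Take any sequence of parameters tending to $0$, and denote the corresponding functions by $z^n$ and $d^n$. Fix a free ultrafilter $\mathcal U$ on $\mathbb N$. By uniform convexity, $v\mapsto\lim_{\mathcal U}\|z^n-v\|^p$ has a unique minimizer $w$. By (14), $\bar Tw$ is also a minimizer, so $w\in F(T)$. Uniform smoothness of $L_p$ allows differentiation at $w$, which gives
$$\lim_{\mathcal U}\int v\,j(z^n-w)\,d\mu=0,\quad\forall v\in E.\tag{15}$$

Let $\Omega_k=\{|w|\le k\}$, on which $D(w)$ is bounded. Integrate (9), with $(x,y)=(w,z^n)$, over $\Omega_k$. By (15),
$$\int_{\Omega_k}g(w)\,d\mu\le\rho\sup_n\Phi(z^n).$$
So $\Phi(w)<\infty$ by (13).

Now use (12) with $y=w$. On $\Omega_k$, monotonicity gives $d^nj(z^n-w)\ge D(w)j(z^n-w)$. Elsewhere, (9) gives $d^nj(z^n-w)\ge-\rho g(w)$. Hence
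$$\kappa\|z^n-w\|^p\le-\int\big(\kappa w+1_{\Omega_k}D(w)\big)j(z^n-w)\,d\mu+\rho\int_{\Omega\setminus\Omega_k}g(w)\,d\mu.$$
Apply (15) and let $k\to\infty$. It follows that a subsequence of $\{z^n\}$ converges strongly to $w$.

Suppose that $z^n\to w$ and $\tilde z^n\to\tilde w$ along two sequences of parameters tending to $0$. We may assume convergence almost everywhere as well. Both limits lie in $F(T)$ and have finite cost. The functions
$$d^nj(z^n-\tilde w)+\tilde d^nj(\tilde z^n-w)$$
are bounded below by the integrable function $-\rho g(\tilde w)-\rho g(w)$. Their pointwise lower limit is nonnegative, because $\bar D$ is monotone and locally bounded and has a closed graph. Add (12) for $(z^n,\tilde w)$ and for $(\tilde z^n,w)$. Fatou's lemma gives $\kappa\|w-\tilde w\|^p\le0$.

Thus $z_\beta$ converges strongly to some $x^*\in F(T)$. The bound for $\Phi(x^*)$ follows from (13) and Fatou's lemma.

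It remains to compare $x_n$ with $z_{\beta_n}$. With $e=(\bar Tz_\beta-z_\beta)/\beta$, we have $z_\beta=S_{\beta'}\big(\bar Tz_\beta+(\beta'-\beta)e\big)$. The Lipschitz bound for $S_{\beta'}$ then yields
$$\|z_\beta-z_{\beta'}\|\le\frac1\kappa\Big|\frac1{\beta'}-\frac1\beta\Big|\,\|\bar Tz_\beta-z_\beta\|.$$
Since $1/\beta_{n+1}-1/\beta_n\le\beta_n/2$, it follows from (14) that
$$\|x_{n+1}-z_{\beta_{n+1}}\|\le(1+\kappa\beta_n)^{-1}\|x_n-z_{\beta_n}\|+o(\beta_n).$$
Lemma 4 gives $x_n-z_{\beta_n}\to0$, and so $x_n\to x^*$. □

**Remark 2.** The bound in Theorem 5(i) is polynomial in $M$, $B$ and $1/\varepsilon$, and it needs no $L_q$ assumption. By the proof of Theorem 4(ii), its factor $\rho$ cannot be lowered. Our lower bounds concern algorithms that stop. They do not exclude convergence to an exact minimizer without a stopping rule.

## References

[1] A. Alfonsi, J. Corbetta, B. Jourdain, *Sampling of probability measures in the convex order by Wasserstein projection*, Ann. Inst. H. Poincaré Probab. Statist. **56**(2020), 1706–1729.

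[2] T. Andô, I. Amemiya, *Almost everywhere convergence of prediction sequence in $L_p$ $(1<p<\infty)$*, Z. Wahrsch. Verw. Gebiete **4**(1965), 113–120.

[3] K. Aoyama, H. Iiduka, W. Takahashi, *Weak convergence of an iterative sequence for accretive operators in Banach spaces*, Fixed Point Theory Appl. **2006**(2006), Art. ID 35390.

[4] B. Beauzamy, B. Maurey, *Points minimaux et ensembles optimaux dans les espaces de Banach*, J. Funct. Anal. **24**(1977), 107–139.

[5] C. Bennett, R. Sharpley, *Interpolation of Operators*, Academic Press, Boston, 1988.

[6] M. Bravo, R. Cominetti, J. Lee, *Minimax-optimal Halpern iterations for Lipschitz maps*, arXiv:2601.15996.

[7] M. M. Day, *Some more uniformly convex spaces*, Bull. Amer. Math. Soc. **47**(1941), 504–507.

[8] C. Franchetti, *The norm of the minimal projection onto hyperplanes in $L^p[0,1]$ and the radial constant*, Boll. Unione Mat. Ital. B (7) **4**(1990), 803–821.

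[9] N. Gozlan, N. Juillet, *On a mixture of Brenier and Strassen theorems*, Proc. London Math. Soc. **120**(2020), 434–463.

[10] B.-X. Han, D.-Y. Liu, Z.-N. Zhu, *On the geometry of Wasserstein barycenter I*, arXiv:2412.01190.

[11] B. Halpern, *Fixed points of nonexpanding maps*, Bull. Amer. Math. Soc. **73**(1967), 957–961.

[12] S. Haslebacher, J. Lill, P. Schnider, S. Weber, *Query-efficient fixpoints of $\ell_p$-contractions*, arXiv:2503.16089.

[13] S. Matsushita, W. Takahashi, *Approximating fixed points of nonexpansive mappings in a Banach space by metric projections*, Appl. Math. Comput. **196**(2008), 422–425.

[14] T. F. Móri, *Sharp inequalities between centered moments*, J. Inequal. Pure Appl. Math. **10**(2009), Art. 99.

[15] A. S. Nemirovsky, D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York, 1983.

[16] Z. Opial, *Weak convergence of the sequence of successive approximations for nonexpansive mappings*, Bull. Amer. Math. Soc. **73**(1967), 591–597.

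[17] S. Reich, *Strong convergence theorems for resolvents of accretive operators in Banach spaces*, J. Math. Anal. Appl. **75**(1980), 287–292.

[18] T. Roughgarden, *Intrinsic robustness of the price of anarchy*, J. ACM **62**(2015), Art. 32.

[19] E. Shargorodsky, T. Sharia, *Sharp estimates for conditionally centred moments and for compact operators on $L^p$ spaces*, arXiv:2008.06925.

[20] H. K. Xu, *Viscosity approximation methods for nonexpansive mappings*, J. Math. Anal. Appl. **298**(2004), 279–291.

[21] I. Yamada, *The hybrid steepest descent method for the variational inequality problem over the intersection of fixed point sets of nonexpansive mappings*, in: Inherently Parallel Algorithms in Feasibility and Optimization and their Applications, North-Holland, Amsterdam, 2001, 473–504.

[22] Y. Yao, M. A. Noor, K. I. Noor, Y.-C. Liou, *On an iterative algorithm for variational inequalities in Banach spaces*, Math. Commun. **16**(2011), 95–104.
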